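# A short proof of the running time bounds for the unit capacity concurrent flow problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a new proof of the bounds of Klein, Plotkin, Stein and Tardos for approximating concurrent flow with unit capacities. The algorithm makes a fixed number of passes over the demands. Pass $r$ sends $2r$ times each demand along short paths, with edge lengths that are a fixed power of the shifted loads. It never reroutes flow and needs no search for the optimum, and one induction proves its guarantee. On a graph with $n$ nodes, $m\ge n$ edges and $k$ commodities, and for fixed $\epsilon>0$, it finds a $(1+\epsilon)$-approximate flow deterministically in $O((m^2+kn)\log m)$ time. We also recover their deterministic bound, and with one step of randomized rounding their randomized bound, for every $\epsilon<1$ that is at least inverse polynomial in $n$.

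## 1 Introduction

In the *unit-capacity concurrent flow problem*, each of $k$ commodities must send a given demand between two nodes of a graph with $n$ nodes and $m\ge n$ edges. The objective is to minimize the *congestion*, the largest total flow on an edge. A flow is *$\epsilon$-optimal* if it meets the demands and its congestion is within a factor $1+\epsilon$ of the minimum.

Klein, Plotkin, Stein and Tardos [10] gave fast combinatorial algorithms for finding such a flow. The purpose of this paper is to obtain their bounds by a simpler argument. Write
$$S=\min\{m/\epsilon,\; m+n\log n\},$$
which will be the cost of one shortest-path computation.

**Theorem 1.1** Let $0<\epsilon<1$ be at least inverse polynomial in $n$. For the unit-capacity concurrent flow problem with integer demands, an $\epsilon$-optimal flow, listed path by path, and a dual solution certifying its $\epsilon$-optimality can be found

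(a) deterministically in $O(\epsilon^{-2}(mS+kn)\log m)$ time;

(b) by a randomized algorithm that never errs, in $O(\epsilon^{-2}mS\log m+kn)$ expected time.

This contains the main results of [10], which are Theorems 1.1 and 1.3 there. Table 1 shows the comparison. Its first row is (a) with $S=O(m)$, its second is (b) with $S\le m/\epsilon$, and its third is (a) with $S\le m+n\log n$.

| Case | Bound in [10] | Bound from Theorem 1.1 |
|---|---|---|
| Fixed $\epsilon$ | $O((k+m)m\log m)$, randomized, unit demands | $O((m^2+kn)\log m)$, deterministic, any demands |
| Randomized | $O((\epsilon^{-1}k+\epsilon^{-3}m)(m\log n+n\log^2m))$ | $O(kn+\epsilon^{-3}m^2\log m)$ |
| Deterministic | $O((k+\epsilon^{-2}m)k(m\log m+n\log^2m))$ | $O(\epsilon^{-2}(m^2+mn\log n+kn)\log m)$ |

*Table 1: In each row, the right-hand bound implies the left-hand one.*

Shahrokhi and Matula [16] introduced the method of moving flow off paths that are long under lengths exponential in the load. The algorithms of [10] accelerate it using relaxed optimality conditions, random selection of paths, and scaling of the target congestion, the flow quanta and $\epsilon$. Young [17] showed that rerouting is unnecessary, since one can build the flow from zero and scale it down at the end.

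The simplest analysis we know is that of Garg and Könemann [7], refined by Fleischer [5] and Karakostas [9]. It has two layers. The inner layer is a short potential argument, which gives the desired bounds once the demands have been scaled to make the optimum about 1. The outer layer finds this scale by estimation, doubling and a preliminary run at constant accuracy. Plain binary search for the scale would cost a factor $\log\log m$, and so miss the first row of Table 1. In the more general setting of resource sharing, Müller, Radke and Vygen [14] reduced the cost of the outer layer. Blankenburg [2] removed its asymptotic overhead by means of a separate constant-factor algorithm.

Our approach has no outer layer. The potential is the $p$-norm of the loads, which is homogeneous, so there is no scale to find. The algorithm is two nested loops. Their ranges, and the amounts of flow they send, are fixed before any path is computed. There is therefore no stopping rule to analyze and no charging argument to count iterations. The approximation guarantee follows from Lemmas 3.1 and 3.2, and the rest of the paper concerns implementation and output.

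Most of the ingredients have appeared before.

- Greedy assignment under a $p$-norm is due to Awerbuch et al. [1] (see also Caragiannis [3]), where one pass gives an $O(p)$ approximation. Molinaro [13] uses a shifted $p$-norm for jobs in random order.
- Comparing every step of a pass with the lengths at its end is the device of [7]. Serving many sinks with one tree is taken from [9].
- Linearly growing weights correspond to the usual step sizes of the Frank–Wolfe method [8].
- Rounded lengths and table lookup are used in [10], and randomized rounding is due to Raghavan and Thompson [15].

Our contribution is the observation that greedy passes with growing weights converge to the optimum at the required rate, together with its short proof. We claim no speed record. Our count of $O(\epsilon^{-2}m\log m)$ shortest-path computations matches what [2] gives, and Mądry [12] obtains faster algorithms on dense graphs using dynamic data structures.

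## 2 Preliminaries and Definitions

The graph $G=(V,E)$ is undirected and simple, and $m\ge n$, as in [10]. Commodity $i$ has a source $s_i$, a sink $t_i\ne s_i$ in the same component, and a positive integer demand $d(i)$. Let $D=\sum_i d(i)$ and $q=D/m$. We charge unit time for arithmetic on integers of $O(\log(nD))$ bits and, in part (b), for drawing a random integer.

A *flow* $f$ gives nonnegative values, with sum $d(i)$, to paths from $s_i$ to $t_i$, for each $i$. The total value on paths through edge $e$ is $f(e)$. The congestion is $|f|=\max_e f(e)$, and its minimum over all flows is $\lambda^*$.

A *length function* is a nonzero vector $\ell\ge0$ indexed by $E$. We write $|\ell|_1$ for the sum of its entries, $\ell(P)$ for the length of a path $P$, and $dist_\ell$ for distance. Inequalities between vectors, their powers, and the addition of a number to a vector are all taken entrywise. Define
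$$val(\ell)=\frac1{|\ell|_1}\sum_i d(i)\,dist_\ell(s_i,t_i).$$

**Lemma 2.1** Every length function satisfies $val(\ell)\le\lambda^*$. The all-ones function satisfies $val(\mathbf 1)\ge q$.

*Proof:* Every path of commodity $i$ has length at least $dist_\ell(s_i,t_i)$. So for an optimal flow $f$,
$$\sum_i d(i)\,dist_\ell(s_i,t_i)\le\sum_e f(e)\ell(e)\le\lambda^*|\ell|_1.$$
Under $\mathbf 1$, each source is at distance at least 1 from its sink, so $val(\mathbf 1)\ge D/m$. ∎

Accordingly, $\ell$ *certifies* that $f$ is $\epsilon$-optimal if $|f|\le(1+\epsilon)val(\ell)$.

We fix three parameters. Let $\delta=1/\lceil10/\epsilon\rceil$, let $p$ be the least integer of the form $2^j+1$ with $p\ge\delta^{-1}\lceil\log_2m\rceil$, and let $R=4p/\delta$. Then
$$m^{1/p}\le2^\delta\le1+\delta,\qquad(1+\delta)^6\le\exp(0.6\epsilon)\le1+\epsilon,\qquad R=O(\epsilon^{-2}\log m).\tag{1}$$
We write $\|x\|=(\sum_e x(e)^p)^{1/p}$.

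To allow inexact shortest paths, put
$$\ell^+=\ell+\delta|\ell|_1/m.$$
Then $|\ell^+|_1=(1+\delta)|\ell|_1$, and increasing $\ell$ can only increase $\ell^+$. A tree rooted at $s$ and spanning its component is *short for $\ell$* if its path to each node $v$ has $\ell$-length at most $dist_{\ell^+}(s,v)$. For example, a shortest-path tree is short. Multiplying $\ell$ by a positive constant affects neither shortness nor $val(\ell)$.

## 3 Greedy routing

We first divide the demand into small portions. Sort the commodities by source and lay their demands end to end along $[0,D]$. Cut this interval at every multiple of $q$ and wherever the source changes. Call the resulting intervals *bundles*, and call the portion of a commodity inside a bundle a *piece*. There are at most $m+n\le2m$ bundles and at most $k+m$ pieces. Each bundle has a single source and total size at most $q$.

Procedure ROUTE, in Figure 1, sends every bundle once in each of $R$ passes.

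> **ROUTE**
>
> $x\leftarrow0$.
> **For** $r=1,\dots,R$,
> &emsp;**For** each bundle $B$,
> &emsp;&emsp;$\ell\leftarrow(x+2rq)^{p-1}$.
> &emsp;&emsp;Find a tree rooted at the source of $B$ that is short for $\ell$.
> &emsp;&emsp;Send $2r$ times each piece of $B$ along the tree, and add the resulting loads to $x$.
> **Return** $f$, the sum of everything sent, divided by $R(R+1)$.

*Figure 1: Procedure ROUTE.*

Since $\sum_{r\le R}2r=R(R+1)$, the output meets every demand exactly.

### 3.1 Bounding the congestion of ROUTE

Let $x_r$ be the load vector after pass $r$, with $x_0=0$, and let $\ell_r=(x_r+2rq)^{p-1}$. For the analysis only, define
$$\lambda=\max\{val(\mathbf 1),val(\ell_1^+),\dots,val(\ell_R^+)\},\qquad c=(1+\delta)^2\lambda.$$
By Lemma 2.1, $q\le\lambda\le\lambda^*$.

**Lemma 3.1** For $1\le r\le R$,
$$\|x_r\|^p-\|x_{r-1}\|^p\le2prc\,(\|x_r\|+2rc)^{p-1}.$$

*Proof:* An iteration of pass $r$ adds to $x$ a vector $h$ with $0\le h\le2rq$. By the mean value theorem, it raises $\|x\|^p$ by at most $p\sum_e h(e)\ell(e)$. The tree is short and $\ell\le\ell_r$, so a piece of commodity $i$ of size $a$ contributes at most $2ra\,dist_{\ell_r^+}(s_i,t_i)$ to the sum $\sum_e h(e)\ell(e)$. Adding over the pass gives
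$$\|x_r\|^p-\|x_{r-1}\|^p\le2pr\sum_i d(i)\,dist_{\ell_r^+}(s_i,t_i)\le2pr\lambda(1+\delta)|\ell_r|_1.$$
By Hölder's inequality and the triangle inequality,
$$|\ell_r|_1\le m^{1/p}\|x_r+2rq\|^{p-1}\le m^{1/p}\bigl(\|x_r\|+2rq\,m^{1/p}\bigr)^{p-1}.$$
The lemma follows because $m^{1/p}\le1+\delta$ and $q\,m^{1/p}\le c$. ∎

**Lemma 3.2** For $0\le r\le R$, we have $\|x_r\|\le c\,(r+4p)^2$.

*Proof:* Write $\|x_r\|=c\,y_r^2$ with $y_r\ge0$. Suppose that $r$ is the first index with $y_r>r+4p$. Then $r\ge1$. Put $y=y_r$. Dividing Lemma 3.1 by $c^p$ and using $y^2+2r\le(y+1)^2$ gives the first of the inequalities
$$y^{2p}-y_{r-1}^{2p}\;\le\;2p\,r\,(y+1)^{2p-2}\;\le\;2p\,(y-1)^{2p-1}\;\le\;y^{2p}-(y-1)^{2p}.$$
The second is the arithmetic–geometric mean inequality: since $r<y-4p$, the average of $r$ and $2p-2$ copies of $y+1$ is less than $y-1$. The third is the mean value theorem. Hence $y_{r-1}\ge y-1>(r-1)+4p$, contrary to the choice of $r$. ∎

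**Theorem 3.3** The output of ROUTE satisfies $|f|\le(1+\delta)^4\lambda$. In particular, it is $\epsilon$-optimal.

*Proof:* By Lemma 3.2 and $4p=\delta R$,
$$|f|\le\frac{\|x_R\|}{R(R+1)}\le c\,\frac{(R+4p)^2}{R^2}=(1+\delta)^4\lambda.$$
Now use (1) and $\lambda\le\lambda^*$. ∎

### 3.2 Implementing an iteration of ROUTE

The powers in Figure 1 need not be computed exactly. A short tree tolerates an error on each edge of $\delta$ times the average edge length. We use this slack to replace the lengths by integers of average size $O(1/\delta)$.

**Lemma 3.4** After a single precomputation taking $O(mR\log p)$ time, the following can be done in $O(m)$ time. Given a vector $z$ of positive integers of $O(\log(nD))$ bits, find a vector $L$ of positive integers such that, for $\ell=z^{p-1}$ and some $u>0$,
$$\ell\le uL\le\ell^+\le u(L+2)\qquad\text{and}\qquad2m/\delta\le|L|_1\le3m/\delta.\tag{2}$$

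*Proof:* Let $K=2mR$, and recall that $p-1=2^j$. For each multiple of $1/K$ in $(0,1]$, tabulate the result of squaring it $j$ times, rounding up to a multiple of $1/K$ after each squaring. This is the precomputation.

Given $z$, rescale $\ell$ so that $\ell(e)=(z(e)/\max z)^{p-1}$. Then $|\ell|_1\ge1$. Round $z(e)/\max z$ up to a multiple of $1/K$, and let $\ell'(e)$ be the corresponding table entry. All the numbers involved lie in $(0,1]$, so a squaring at most doubles the error, and a rounding adds at most $1/K$. The final error is therefore at most $(2^{j+1}-1)/K<2p/K=\delta/(4m)$. Thus
$$\ell\le\ell'\le\ell+\frac{\delta|\ell|_1}{4m},\qquad|\ell|_1\le|\ell'|_1\le\tfrac54|\ell|_1.$$

Set $u=\delta|\ell'|_1/(2m)$ and $L(e)=\lceil\ell'(e)/u\rceil$. Then $2m/\delta\le|L|_1\le2m/\delta+m$, and
$$\ell\le uL\le\ell'+u\le\ell+\Bigl(\frac14+\frac58\Bigr)\frac{\delta|\ell|_1}{m}\le\ell^+\le\ell+2u\le u(L+2).\qquad∎$$

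**Theorem 3.5** ROUTE can be implemented in $O(k+mRS)$ time, with $f$ represented by the pieces, the trees and the edge loads.

*Proof:* Multiply all demands by $mR$ at the start, and undo this at the end. Then $q/R$, the piece sizes and all entries of $x$ are integers. Since $R$ is polynomial in $n$, all integers used have $O(\log(nD))$ bits. Bucket-sort the commodities, form the bundles, and record how much each bundle sends to each node. This takes $O(k+mn)$ time. The table of Lemma 3.4 takes $O(mRS)$ time, because $\log p=O(\log n)$.

There are at most $2mR$ iterations. In each one, apply Lemma 3.4 to $z=x+2rq$ and compute a shortest-path tree for $L$. This tree is short for $\ell$, since $\ell\le uL\le\ell^+$. It can be found in $O(m/\delta)$ time by subdividing each edge $e$ into $L(e)$ edges and running breadth-first search. It can also be found in $O(m+n\log n)$ time by Dijkstra's algorithm with Fibonacci heaps [6]. The load added to a tree edge is $2r$ times the bundle's demand below that edge, so one sweep from the leaves updates $x$ in $O(n)$ time. Each iteration therefore costs $O(S)$. ∎

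## 4 Concurrent flow algorithms

It remains to produce the certificate and to write out the paths.

**Lemma 4.1** In $O(mRS)$ additional time we can find a length function $\ell^*$ with $\lambda\le(1+\delta)val(\ell^*)$.

*Proof:* After pass $r$, let $L_r$ be the vector given by Lemma 3.4 for $\ell_r$. By (2),
$$u(L_r+2)\ge\ell_r^+\qquad\text{and}\qquad|u(L_r+2)|_1\le(1+\delta)|uL_r|_1\le(1+\delta)|\ell_r^+|_1.$$
Hence $val(\ell_r^+)\le(1+\delta)val(L_r+2)$. We compute $val(L_r+2)$ exactly with one shortest-path computation per bundle, each costing $O(S)$ as above, and likewise $val(\mathbf 1)$. Take for $\ell^*$ the function of largest value among $\mathbf 1,L_1+2,\dots,L_R+2$. ∎

By (1), this $\ell^*$ certifies every flow of congestion at most $(1+\delta)^5\lambda$.

*Proof of Theorem 1.1(a):* Run ROUTE and compute $\ell^*$. By Theorem 3.3, $\ell^*$ certifies $f$. Each piece has $R$ paths, and each path is read from its tree in $O(n)$ time. The total time is
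$$O(mRS+(k+m)Rn)=O(\epsilon^{-2}(mS+kn)\log m).\qquad∎$$

For part (b) we avoid listing $R$ paths per piece. We use the Chernoff bound in the following form [4, Chapter 1]. If $X$ is a sum of independent random variables with values in $[0,b]$, and $\mathbf EX\le\mu$, then for $0<\delta<1$,
$$\Pr[X>(1+\delta)\mu]\le\exp(-\delta^2\mu/(3b)).$$

*Proof of Theorem 1.1(b):* Run ROUTE and compute $\ell^*$. Cut each piece into parts of size $q/R$ and at most one smaller part. This gives at most $k+m+mR$ parts. Each part independently selects pass $r$ with probability $2r/(R(R+1))$, for instance by taking the larger of two distinct random elements of $\{0,\dots,R\}$. The whole part is then sent along the path that its piece used in that pass.

The resulting flow $g$ meets the demands, and $\mathbf E\,g(e)=f(e)\le|f|$ for each edge $e$. We have $|f|\ge\lambda^*\ge q$ and $\delta^2R=4p\delta\ge4\ln m$. The Chernoff bound with $b=q/R$ and $\mu=|f|$ gives
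$$\Pr\bigl[g(e)>(1+\delta)|f|\bigr]\le\exp(-\delta^2R/3)\le m^{-4/3}.$$
So $|g|\le(1+\delta)|f|$ with probability at least $1-m^{-1/3}>1/5$.

Repeat the random selection until this inequality holds. Then $|g|\le(1+\delta)^5\lambda$, so $\ell^*$ certifies $g$. A trial, including listing its paths and computing $|g|$, takes $O((k+mR)n)$ time, and the expected number of trials is at most five. The expected total time is
$$O(mRS+kn)=O(\epsilon^{-2}mS\log m+kn).\qquad∎$$

## 5 An application

The sparsest-cut algorithm of Leighton and Rao [11] starts from a nearly optimal length function for the instance with one unit of demand between every pair of nodes. To compute a suitable function quickly, [10] replaces these demands by a random expander. We can treat the original instance directly.

**Theorem 5.1** For fixed $\epsilon>0$ and a connected unit-capacity graph with all-pairs unit demands, a length function $\ell^*$ with $val(\ell^*)\ge\lambda^*/(1+\epsilon)$ can be found deterministically in $O(m^2\log m)$ time.

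*Proof:* We may assume $\epsilon<1$. Theorem 3.3 and Lemma 4.1 give $\lambda^*\le|f|\le(1+\delta)^5val(\ell^*)$. No paths need to be listed, so by Theorem 3.5 and Lemma 4.1 the time is $O(k+m^2\log m)$. Finally, $k\le n^2\le m^2$. ∎

The conversion of lengths into a cut remains that of [11]. The channel-width application in [10] uses a separate variant of their algorithm, and we do not treat it here.

## References

[1] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter. Load balancing in the $L_p$ norm. In *Proceedings of the 36th Annual Symposium on Foundations of Computer Science*, 1995.

[2] D. Blankenburg. Resource sharing revisited: local weak duality and optimal convergence. In *Proceedings of the 30th Annual European Symposium on Algorithms*, LIPIcs 244, pages 20:1–20:14, 2022.

[3] I. Caragiannis. Better bounds for online load balancing on unrelated machines. In *Proceedings of the 19th Annual ACM-SIAM Symposium on Discrete Algorithms*, 2008.

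[4] D. P. Dubhashi and A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.

[5] L. K. Fleischer. Approximating fractional multicommodity flow independent of the number of commodities. *SIAM Journal on Discrete Mathematics*, 13:505–520, 2000.

[6] M. L. Fredman and R. E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *Journal of the ACM*, 34:596–615, 1987.

[7] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37:630–652, 2007.

[8] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. In *Proceedings of the 30th International Conference on Machine Learning*, 2013.

[9] G. Karakostas. Faster approximation schemes for fractional multicommodity flow problems. *ACM Transactions on Algorithms*, 4(1), 2008.

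[10] P. Klein, S. Plotkin, C. Stein, and É. Tardos. Faster approximation algorithms for the unit capacity concurrent flow problem with applications to routing and finding sparse cuts. *SIAM Journal on Computing*, 23:466–487, 1994.

[11] T. Leighton and S. Rao. An approximate max-flow min-cut theorem for uniform multicommodity flow problems with applications to approximation algorithms. In *Proceedings of the 29th Annual Symposium on Foundations of Computer Science*, pages 422–431, 1988.

[12] A. Mądry. Faster approximation schemes for fractional multicommodity flow problems via dynamic graph algorithms. In *Proceedings of the 42nd ACM Symposium on Theory of Computing*, 2010. arXiv:1003.5907.

[13] M. Molinaro. Online and random-order load balancing simultaneously. In *Proceedings of the 28th Annual ACM-SIAM Symposium on Discrete Algorithms*, 2017. arXiv:1610.07639.

[14] D. Müller, K. Radke, and J. Vygen. Faster min–max resource sharing in theory and practice. *Mathematical Programming Computation*, 3:1–35, 2011.

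[15] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7:365–374, 1987.

[16] F. Shahrokhi and D. W. Matula. The maximum concurrent flow problem. *Journal of the ACM*, 37:318–334, 1990.

[17] N. E. Young. Randomized rounding without solving the linear program. In *Proceedings of the 6th Annual ACM-SIAM Symposium on Discrete Algorithms*, 1995.
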